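# Exact Worst Case of Gradient Descent under Generalized Smoothness

Claude

*Autonomous unpublished manuscript*

**Abstract.** Krivchenko used a semidefinite relaxation to bound the error after one gradient step on a convex $(L_0,L_1)$-smooth function, given the initial distance, gradient norm and error. We solve the unrelaxed problem, for every continuous nondecreasing smoothness modulus and every normalized step size $\eta\in(0,1]$. The worst case is given by an elementary formula above an explicit threshold on the distance, and this threshold is sharp. For all feasible data it is the limit of a hierarchy of linear programs with two scalar parameters. We also obtain contraction factors for one step and for $N$ steps in the large-gradient regime, which are exact in explicit parameter ranges.

## 1. Introduction

We study gradient descent (GD) for
$$\min_{x\in\mathbb R^d}f(x),$$
where $f$ is convex and its curvature may grow with its gradient.

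When the gradient is Lipschitz, exact worst-case guarantees come from Performance Estimation Problems (PEP) [2] and interpolation conditions [3]. For $(L_0,L_1)$-smoothness [4, 5] and its extensions [6], convergence rates of GD were proved in [7–10], and the oracle complexity of the $(L_0,L_1)$ class is known up to a logarithm [11]. These results do not identify the exact worst case of GD. For example, while $\|\nabla f(x^k)\|\ge L_0/L_1$, Theorem 3.1 of [9] guarantees that each step multiplies the error by at most $1-1/(4L_1R)$, where $R$ bounds the initial distance to a minimizer.

The closest work is that of Krivchenko [1]. In addition to $R$, it prescribes the initial gradient norm $G$ and error $F$, and it fixes the step size $\eta=\nu$, where $\nu=\exp(-\nu)\approx0.567$. Replacing the variable curvature by constants gives a semidefinite template, G-PEP. Theorems 2 and 3 of [1] bound its value, and Lemmas 6 and 7 derive a contraction factor. As [1] points out, the relaxation is conservative, and a free step size is left to future work.

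Our aim is to remove the relaxation. We pass to the conjugate function, for which the curvature bound depends only on the argument.

**Contributions.**

- We find the exact one-step worst case in closed form, with an extremal function. We determine precisely when the formula holds for every $F$ (Theorem 1). In the setting of [1], this covers all feasible $R$ outside an interval of length less than $1.32/L_1$.
- For all feasible data, including that interval, we express the exact value through linear programs (Theorem 2). We also give an explicit upper bound that is always strictly smaller than the value of G-PEP (Proposition 1).
- We derive sharp contraction factors (Theorems 3 and 4). For $\eta=\nu$ and $\|\nabla f(x^0)\|\ge L_0/L_1$, the one-step factor is exact whenever $L_1R\ge1$.

## 2. Preliminaries

Norms are Euclidean, $t_+=\max\{t,0\}$, and $f^*$ is the convex conjugate. Fix a continuous nondecreasing function $\ell:[0,\infty)\to(0,\infty)$.

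**Assumption 1 (Convexity).** The function $f:\mathbb R^d\to\mathbb R$ is convex and differentiable.

**Assumption 2 (Generalized smoothness).** For all $x,x'$,
$$\|\nabla f(x)-\nabla f(x')\|\le \ell\Big(\sup_{u\in[x,x']}\|\nabla f(u)\|\Big)\|x-x'\|.$$

Denote this class by $\mathcal F_\ell$. The choice $\ell(y)=L_0+L_1y$ gives the class studied in [1]. The method is
$$x^{k+1}=x^k-\frac{\eta}{\ell(\|\nabla f(x^k)\|)}\nabla f(x^k),\qquad 0<\eta\le1. \tag{1}$$
When running it, we assume that a minimizer $x_*$ exists and normalize $x_*=0$, $f(x_*)=0$.

Define
$$J(y)=\int_0^y\frac{dt}{\ell(t)},\qquad H(y)=\int_0^yJ(t)\,dt,\qquad \phi(z)=\sup_{y\ge0}\{zy-H(y)\},$$
$$\Delta(y,G)=H(y)-H(G)-J(G)(y-G)=(y-G)^2\int_0^1\frac{(1-t)\,dt}{\ell((1-t)G+ty)}. \tag{2}$$
Then $\phi(J(y))=yJ(y)-H(y)=\Delta(0,y)$. For $\ell(y)=L_0+L_1y$ with $L_0,L_1>0$ and for $z\ge0$,
$$J(y)=\frac{\ln(1+L_1y/L_0)}{L_1},\qquad H(y)=\frac{\ell(y)J(y)-y}{L_1},\qquad \phi(z)=\frac{L_0}{L_1^2}\big(\exp(L_1z)-L_1z-1\big).$$

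We use two standard facts about a closed proper convex function [13]. It is continuous and subdifferentiable on the relative interior of its domain, and it is continuous along every segment in its domain.

## 3. Properties of generalized smooth convex functions

Call a closed proper convex function $h$ *admissible* if, for every $M>0$, the function $h-\|\cdot\|^2/(2\ell(M))$ is convex on the ball $\|v\|\le M$.

Admissibility is preserved by adding an affine function, taking the maximum of two functions, and restricting to a closed convex set, provided the result is proper. The function $H(\|\cdot\|)$ is admissible, because $H(y)-y^2/(2\ell(M))$ is convex and nondecreasing on $[0,M]$. If $h$ is admissible, $x\in\partial h(a)$ and $x'\in\partial h(v)$, then strong convexity on a ball gives
$$\|a-v\|^2\le\ell(\max\{\|a\|,\|v\|\})\,\langle x-x',a-v\rangle. \tag{3}$$

The next lemma extends the Hessian characterization in [8, Proposition 2.4] to nonsmooth conjugates.

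**Lemma 1.** If $f\in\mathcal F_\ell$, then $f^*$ is admissible. If $h$ is admissible and has bounded domain, then $h^*\in\mathcal F_\ell$.

*Proof.* Put $h=f^*$, fix $M'>M$ and $L=\ell(M')$, and let $C=\{a\in\operatorname{ri}\operatorname{dom}h:\|a\|<M'\}$. Each $a\in C$ equals $\nabla f(x)$ for some $x$. Since $\nabla f$ is continuous, it is $L$-Lipschitz near $x$. For $v$ near $a$, testing the definition of $h(v)$ at $x+(v-a)/L$ gives
$$h(v)\ge h(a)+\langle x,v-a\rangle+\frac{\|v-a\|^2}{2L}.$$

Thus $h-\|\cdot\|^2/(2L)$ is continuous on $C$ and has a local supporting affine function at every point. Such a function is convex: if it exceeded a chord, the last maximizer of the difference would have no local support. Approaching points of $\operatorname{dom}h$ along segments from a fixed relative interior point extends convexity to the ball of radius $M$. Now let $M'\downarrow M$.

Conversely, an admissible $h$ with bounded domain is strongly convex, so $h^*$ is finite and differentiable. Assumption 2 follows from (3) and the Cauchy–Schwarz inequality. ∎

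The following inequality separates the change in the length of the gradient from its rotation.

**Lemma 2.** If $h$ is admissible and $x\in\partial h(a)$, then for every $v$,
$$h(v)-h(a)-\langle x,v-a\rangle\ge\Delta(\|v\|,\|a\|)+\frac{\|a\|\|v\|-\langle a,v\rangle}{\ell(\max\{\|a\|,\|v\|\})}.$$

*Proof.* We may assume $h(v)<\infty$. The function $k(t)=h(a+t(v-a))$ is continuous on $[0,1]$, and $k'(0+)\ge\langle x,v-a\rangle$. By admissibility and the triangle inequality,
$$k''(t)\ge\frac{\|v-a\|^2}{\ell((1-t)\|a\|+t\|v\|)}$$
in the sense of measures. The left side of the claim is therefore at least
$$\|v-a\|^2\int_0^1\frac{(1-t)\,dt}{\ell((1-t)\|a\|+t\|v\|)}.$$
Write $\|v-a\|^2=(\|v\|-\|a\|)^2+2(\|a\|\|v\|-\langle a,v\rangle)$. Apply (2) to the first part and monotonicity of $\ell$ to the second. ∎

For the iterates (1), write
$$F_k=f(x^k),\quad g_k=\nabla f(x^k),\quad G_k=\|g_k\|,\quad \gamma_k=\eta/\ell(G_k),\quad s_k=\gamma_kG_k.$$

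**Lemma 3.** For $f\in\mathcal F_\ell$,
$$\phi(J(G_k))\le F_k\le\langle g_k,x^k\rangle-H(G_k), \tag{4}$$
$$G_{k+1}^2\le\langle g_k,g_{k+1}\rangle,\qquad\text{and hence}\quad G_{k+1}\le G_k, \tag{5}$$
$$F_k-F_{k+1}\ge\frac{G_kG_{k+1}-(1-\eta)\langle g_k,g_{k+1}\rangle}{\ell(G_k)}\ge s_kG_{k+1}. \tag{6}$$

For affine $\ell$, the upper bound in (4) is known [8, Lemma 2.7], [11, Lemma 3.2]. Monotonicity of $G_k$ was proved in [6, 7, 9, 10] for other step sizes or under stronger assumptions.

*Proof.* For (4), apply Lemma 2 to $f^*$ with $(a,v)=(g_k,0)$ and with $(a,v)=(0,g_k)$.

For (5), put $g(t)=\nabla f(x^k-tg_k)$ for $0<t\le\gamma_k$. By (3),
$$\|g(t)-g_k\|^2\le t\,\ell(\max\{G_k,\|g(t)\|\})\,\langle g_k,g_k-g(t)\rangle.$$
If $G_{k+1}>G_k$, continuity gives a $t$ with $\|g(t)\|>G_k$ and $\ell(\|g(t)\|)\le2\ell(G_k)$. The coefficient of the inner product is then at most $2$. This forces $\|g(t)\|\le G_k$, a contradiction. So at $t=\gamma_k$ the coefficient is $\eta\le1$, which gives (5).

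Finally, Lemma 2 with $(a,v)=(g_k,g_{k+1})$ has left side $F_k-F_{k+1}-\gamma_k\langle g_k,g_{k+1}\rangle$. Dropping $\Delta\ge0$ gives (6). ∎

## 4. Construction and solution of an exact template

For $R,G,F>0$, the quantity of interest is
$$W=\sup\{f(x^1):\ d\ge1,\ f\in\mathcal F_\ell,\ \|x^0\|\le R,\ \|\nabla f(x^0)\|=G,\ f(x^0)=F\}.$$
The data are *feasible* if this set is nonempty. Put
$$s=\frac{\eta G}{\ell(G)},\quad R_-=J(G),\quad D=R-R_-,\quad F_-=\phi(R_-),\quad F_+=GR-H(G)=F_-+GD.$$
Note that $s\le R_-$ and $\Delta(y,G)=H(y)-R_-y+F_-$.

The template lives in the plane of gradients. Let $e=(1,0)$, and let $K$ be the quarter disc of points $v=y(\cos\theta,\sin\theta)$ with $0\le y\le G$ and $0\le\theta\le\pi/2$. For $F\le F_+$, set $\alpha=\arccos\frac{F+H(G)}{GR}$ and
$$\Phi(v,t)=\min\big\{Ry\cos((\theta-\alpha)_+)-H(y),\ F-t\big\}-sy\cos\theta,\qquad V[b]=\sup_{v\in K}\Phi(v,b(v)).$$

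Let $\mathcal B$ consist of the admissible functions $b\ge0$ with domain in $K$ that satisfy $b(Ge)=0$ and $b(0)\le F$. Finally, define on $K$
$$b_\kappa(v)=\Delta(y,G)+\kappa y(1-\cos\theta).$$

**Lemma 4.** The data are feasible if and only if $F_-\le F\le F_+$. In that case $b_{R_-}\in\mathcal B$, and
$$V[b_{R_-}]\le W=\sup_{b\in\mathcal B}V[b]\le V[b_{G/\ell(G)}]. \tag{7}$$

*Proof.* Necessity follows from (4). If $F_-\le F\le F_+$, then $b_{R_-}(v)=H(\|v\|)-R_-\langle v,e\rangle+F_-$ belongs to $\mathcal B$.

Take any $b\in\mathcal B$ and $\psi\in[0,\alpha]$. Following the interpolation technique of [3] (see also [12]), we conjugate a maximum:
$$x^0=R(\cos\psi,\sin\psi),\qquad h(v)=\max\{H(\|v\|),\ b(v)+\langle v,x^0\rangle-F\},\qquad f=h^*.$$
By Lemma 1, $f\in\mathcal F_\ell$. Since $h\ge0=h(0)$, we have $f\ge0=f(0)$. Also $\langle v,x^0\rangle-h(v)\le F$, with equality at $v=Ge$ because $\psi\le\alpha$. Hence $f(x^0)=F$ and $\nabla f(x^0)=Ge$, which proves feasibility.

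Given $v\in K$, choose $\psi=\min\{\theta,\alpha\}$. Then
$$f(x^1)\ge\langle v,x^0-se\rangle-h(v)=\Phi(v,b(v)).$$
Thus $W\ge V[b]$.

Conversely, take any feasible instance, adding a dummy variable if $d=1$. By (5), we can choose orthonormal coordinates on a plane through the origin so that $g_0=Ge$ and $g_1\in K$. The restriction $b$ of $f^*-\langle\cdot,x^0\rangle+F$ to $K$ belongs to $\mathcal B$. If $(y,\theta)$ are the polar coordinates of $g_1$, Fenchel's equality gives
$$F_1=F-b(g_1)-sy\cos\theta.$$

By (4), the angle between $x^0$ and $g_0$ is at most $\alpha$. So $\langle g_1,x^0\rangle\le Ry\cos((\theta-\alpha)_+)$, and (4) at $x^1$ gives
$$F_1\le Ry\cos((\theta-\alpha)_+)-H(y)-sy\cos\theta.$$
Hence $F_1\le V[b]$.

For the last inequality in (7), every $b\in\mathcal B$ has $0\in\partial b(Ge)$, so Lemma 2 gives $b\ge b_{G/\ell(G)}$. ∎

We can now state the main result.

**Theorem 1.** Let the data be feasible with $D>0$. Define $y_0$ by $J(y_0)=R_--s$, put $y_1=(F-F_-)/D$, and let
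$$w=\begin{cases}F-F_-+\phi(R_--s),&y_1\le y_0,\\[2pt] y_1(R-s)-H(y_1),&y_1\ge y_0.\end{cases}$$

**(a)** We always have $W\ge w$. If $J(y_1)-J(y_0)\le(1-\eta)D$, then $W=w$, and this value is attained from $x^0=R$ by the function of one variable
$$f(x)=\max_{0\le y\le G}\{xy-H(y)-D(y-y_1)_+\}. \tag{8}$$

**(b)** For fixed $R$ and $G$, the equality $W=w$ holds for every $F\in[F_-,F_+]$ if and only if
$$(1-\eta)D\ge s. \tag{9}$$

*Proof.* (a) Put $y_*=\max\{y_0,y_1\}\le G$. In both cases,
$$w=F-\Delta(y_*,G)-sy_*=F-F_-+(R_--s)y_*-H(y_*).$$
Apply the construction of Lemma 4 with $\psi=0$ and with $b_{R_-}$ restricted to $[0,Ge]$. It produces (8). Since $y_*\ge y_1$, we have $Ry_*-H(y_*)\ge F-\Delta(y_*,G)$. The choice $v=y_*e$ therefore gives $f(x^1)\ge w$.

For the upper bound, let $\mu\in[\eta,1]$. Bound the minimum in $\Phi$ by the average of its entries with weights $1-\mu$ and $\mu$. As $G/\ell(G)=s/\eta$,
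$$\Phi(v,b_{G/\ell(G)}(v))\le\mu(F-F_-)+(R-s-\mu D)y-H(y)-\Big(\frac\mu\eta-1\Big)sy(1-\cos\theta).$$
Thus, for all feasible data, including those with $D=0$,
$$W\le\mu(F-F_-)+\phi(R-s-\mu D)\qquad\text{for all }\mu\in[\eta,1]. \tag{10}$$

Choose $\mu=1-(J(y_*)-J(y_0))/D$, which lies in $[\eta,1]$ by hypothesis. Then $R-s-\mu D=J(y_*)$, so the right side of (10) equals
$$w+(1-\mu)D(y_*-y_1).$$
The second term vanishes, since either $y_*=y_1$ or $\mu=1$.

(b) We have $J(y_1)-J(y_0)\le J(G)-J(y_0)=s$, so (9) is sufficient.

Suppose that (9) fails. We construct a planar function that is worse than (8). The quantity
$$\varepsilon=s-\kappa+s\kappa/D$$
is positive at $\kappa=s/\eta$. Fix $\kappa>s/\eta=G/\ell(G)$ for which it is still positive. Choose a smooth function $m>1/\ell$ on $[0,G]$ with $Gm(G)=\kappa$, and set
$$b(v_1,v_2)=\Delta(v_1,G)+\frac{D}{2G}(G-v_1)^2+\frac12m(v_1)v_2^2.$$

At $v_2=0$ its Hessian is $\operatorname{diag}(1/\ell(v_1)+D/G,\ m(v_1))\succ I/\ell(v_1)$. By compactness, there is $\delta>0$ such that $\nabla^2b(v)\succeq I/\ell(v_1)\succeq I/\ell(\|v\|)$ on $K\cap\{v_2\le\delta\}$. Restricted to this set, $b$ belongs to $\mathcal B$ whenever $F\ge F_-+GD/2$.

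Let $F=F_+-\tau D$ with $\tau\downarrow0$, and put $z=\tau D/R=G(1-\cos\alpha)$. For small $\tau$ we have $y_*=G-\tau$, so
$$w=F-sG+s\tau+O(\tau^2).$$
Take $v$ with $\theta=\alpha$ and $y=G-\tau-\kappa z/D$. Up to errors $O(\tau^2)$,
$$v_1=y-z,\qquad v_2^2=2Gz,\qquad b(v)=\kappa z,\qquad Ry-H(y)=F_+-D(G-y)=F-\kappa z.$$
Lemma 4 now gives
$$W\ge F-\kappa z-s(y-z)+O(\tau^2)=w+\varepsilon z+O(\tau^2),$$
which exceeds $w$ for small $\tau>0$. ∎

For $\ell(y)=L_0+L_1y$ and $\eta=\nu$, condition (9) holds as soon as $D\ge1.32/L_1$, whatever the value of $G$.

The next theorem covers all data. Let $T_n$ be the set of points $2^{-n}(i,j)$ with integers $i,j\ge0$ and $i+j\le2^n$. For $v\in K$, put $\Pi(p)=p_1Ge+p_2v$. Let $\beta_n(v)$ be the value of the following linear program in the unknowns $B(p)\ge0$, $p\in T_n$:
$$\begin{aligned}
\text{minimize}\quad&B(0,1)\\
\text{subject to}\quad&B(1,0)=0,\qquad B(0,0)\le F,\\
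&B(p)+B(q)-2B\Big(\frac{p+q}2\Big)\ge\frac{\|\Pi(p)-\Pi(q)\|^2}{4\ell(\max\{\|\Pi(p)\|,\|\Pi(q)\|\})}.
\end{aligned} \tag{11}$$
The last constraint is imposed whenever $p,q,(p+q)/2\in T_n$.

**Theorem 2.** For all feasible data, the sequence $V[\beta_n]$ is nonincreasing and converges to $W$.

*Proof.* If $b\in\mathcal B$ and $b(v)<\infty$, then $b\circ\Pi$ is feasible for (11). Feasibility is preserved by restriction to a coarser grid. Hence $\beta_n\le\beta_{n+1}\le b$ for all $b\in\mathcal B$, so $V[\beta_n]$ is nonincreasing and at least $W$.

Choose $v_n$ within $1/n$ of the supremum defining $V[\beta_n]$, and let $B_n$ solve (11) at $v_n$. Every point of $T_n$ other than a vertex is the midpoint of two other points of $T_n$. An extreme point of the set of maximizers of $B_n$ must therefore be a vertex. It follows that
$$0\le B_n\le\max\{F,\max_Kb_{R_-}\}.$$
Along a diagonal subsequence, $v_n\to v$ and $B_n\to B$ pointwise on $\bigcup_nT_n$. The limit satisfies all constraints (11) for $v$. By continuity of $\Phi$,
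$$\lim_nV[\beta_n]=\Phi(v,B(0,1)).$$

The function $B$ is bounded and midpoint convex. It is locally Lipschitz inside the triangle, because $B(q)-B(p)\le2^{-j}\sup B$ whenever $p+2^j(q-p)$ lies in the triangle. So it extends to a convex function on the open triangle.

Let $\bar B$ be the closure of this extension. Its boundary values are limits along segments from $(1/4,1/4)$. Consequently, $0\le\bar B\le B$ at the vertices, and the midpoint inequalities hold throughout the closed triangle.

If $v$ is not a multiple of $e$, then $b=\bar B\circ\Pi^{-1}$ belongs to $\mathcal B$ and $b(v)\le B(0,1)$. If $v=ye$ with $y<G$, the edge from $(1,0)$ to $(0,1)$ defines an admissible function on $[v,Ge]$ with minimum $0$ at $Ge$. Lemma 2 then gives $B(0,1)\ge\Delta(y,G)=b_{R_-}(v)$. This also holds trivially for $y=G$.

In every case, some $b\in\mathcal B$ satisfies $b(v)\le B(0,1)$. Hence $\Phi(v,B(0,1))\le V[b]\le W$. ∎

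We now compare with [1]. The problem G-PEP has the same objective, step and initial conditions as $W$, with $\eta=\nu$. It replaces $f\in\mathcal F_\ell$ by the six inequalities
$$f(x^i)\ge f(x^j)+\langle g_j,x^i-x^j\rangle+\frac{\|g_i-g_j\|^2}{2l}$$
between $x^0$, $x^1$ and $x_*$. In each of them, $l$ is one of $L_0\exp(L_1R)$, $\ell(G)/\nu$ and $\ell(G)\exp(L_1R)$. Its value, G-Val, is the quantity bounded in [1, Theorems 2 and 3].

**Proposition 1.** Let $\ell(y)=L_0+L_1y$ with $L_0,L_1>0$, and let $\eta=\nu$. For all feasible data,
$$W\le V[b_{G/\ell(G)}]<\text{G-Val}.$$

*Proof.* Put $L=\ell(G)$, and mark with a tilde the quantities for the constant modulus $\tilde\ell\equiv L$. The data remain feasible, since $\tilde F_-\le F_-$ and $\tilde F_+>F_+$. All three constants $l$ are at least $L$; for the first, this follows from $R\ge J(G)$. Every $L$-smooth convex instance thus satisfies the constraints of G-PEP, so $\tilde W\le\text{G-Val}$.

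For a constant modulus the two ends of (7) coincide, so $\tilde W=\tilde V[\tilde b_{G/L}]$. Let $(y,\theta)$ attain $V[b_{G/L}]$. There are three cases.

- If $0<y<G$, then $\tilde H(y)<H(y)$, $\tilde\Delta(y,G)<\Delta(y,G)$ and $\tilde\alpha\ge\alpha$. Both entries of the minimum in $\Phi$ increase strictly on passing to $\tilde\ell$.
- If $y=0$, the value is at most $0$. But $\tilde W>0$, since a step $\nu/L$ on an $L$-smooth function leaves a gradient of norm at least $(1-\nu)G$.
- If $y=G$, the value is at most $F-sG$. Since $F<\tilde F_+$, taking $v=(G-\tau)e$ with small $\tau>0$ gives $\tilde W\ge F-sG+s\tau-\tau^2/(2L)>F-sG$.

In each case $V[b_{G/L}]<\tilde W$. ∎

## 5. Exact contraction rate after one iteration

From now on, $\ell(y)=L_0+L_1y$ with $L_0,L_1>0$.

**Theorem 3.** Let $G>0$ and $R>R_-$. Let $c$ be the unique root in $(0,1)$ of
$$\phi(R-s-cD)=c\,\phi(R_-). \tag{12}$$
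If $f\in\mathcal F_\ell$, $\|x^0\|\le R$ and $G_0\ge G$, then
$$F_1\le\max\{c,\eta\}\,F_0.$$
If $c\ge\eta$, equality is attained in dimension one with $G_0=G$.

*Proof.* The difference of the two sides of (12) is strictly decreasing on $[0,1]$, positive at $0$ and negative at $1$. So $c$ is well defined.

Put $\mu=\max\{c,\eta\}$ and $r=J(G_0)\ge R_-$. Since $s_0\ge s$, inequality (10) for the data $(R,G_0,F_0)$ gives
$$F_1-\mu F_0\le\phi\big((1-\mu)R+\mu r-s\big)-\mu\phi(r).$$
It therefore suffices to show that
$$(1-\mu)R-s\le\chi(r):=\phi^{-1}(\mu\phi(r))-\mu r.$$
At $r=R_-$ this follows from $\mu\ge c$. Moreover, with $z=\phi^{-1}(\mu\phi(r))\le r$, we have $\chi'(r)=\mu\phi'(r)/\phi'(z)-\mu\ge0$. This proves the bound.

For attainment, define $y$ by $J(y)=R-s-cD$. Then $y\ge y_0$ because $c<1$, and $y<G$ by (12). Take $F=F_-+yD$. The function (8) gives
$$F_1\ge y(R-s)-H(y)=\phi(J(y))+cyD=cF.\qquad∎$$

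Take $G=L_0/L_1$ and $\eta=\nu$, and scale so that $L_0=L_1=1$. The condition $c\ge\nu$ becomes
$$\phi\big((1-\nu)R+\nu\ln2-\nu/2\big)\ge\nu(1-\ln2).$$
At $R=1$ the left side exceeds $0.177$ and the right side is below $0.175$. Hence **for every $L_1R\ge1$, the root of (12) is the exact contraction factor in the regime studied in [1].**

The table gives rounded values for $L_0=L_1=1$ and $\eta=\nu$.

| $(G,R)$ | Bound of [1] | Exact factor |
|---|---|---|
| $(1,1)$ | 0.682 | 0.574 |
| $(1,2)$ | 0.855 | 0.826 |
| $(100,6)$ | 0.905 | 0.772 |

The gain in guaranteed decrease can be arbitrarily large. Fix $D>0$ and let $G\to\infty$. Then $c$ tends to the root of $\ln c=-\nu+(1-c)L_1D$, which is less than $1$. In contrast, G-PEP admits the $\ell(G)$-smooth Huber function, whose factor $1-s/(R-G/(2\ell(G)))$ tends to $1$.

## 6. Exact contraction rate after several iterations

Put $\rho=H(G)/G$ and $\omega=L_1G/\ell(G)$. The extremal function below is an analogue of the Huber function used in [2].

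**Theorem 4.** Let $f\in\mathcal F_\ell$, $\|x^0\|\le R$ and $G_N\ge G>0$. Then
$$\frac{F_N}{F_0}\le\max\Big\{1-\frac{Ns}{R-\rho},\ \frac{\omega}{2-\eta}\Big\}. \tag{13}$$
If $R-Ns\ge R_-$, the ratio $1-Ns/(R-\rho)$ is attained in dimension one.

*Proof.* For attainment, take $f(x)=\max_{0\le y\le G}\{xy-H(y)\}$ and $x^0=R$. This function equals $G(x-\rho)$ for $x\ge R_-$, so $x^k=R-ks$ for $k\le N$.

For the bound, (5) gives $G_k\ge G$ and $s_k\ge s$ for $k\le N$. Define
$$r_k=\|x^k\|,\quad A_k=r_k-\rho,\quad e_k=g_k/G_k,\quad d_k=r_k-r_{k+1},\quad \xi_k=s_k-d_k\ge0.$$
Since $H(y)/y$ is increasing, (4) gives
$$0<F_k\le G_k(\langle e_k,x^k\rangle-\rho)\le G_kA_k\langle e_k,x^k/r_k\rangle. \tag{14}$$
The first two inequalities also show that $A_k>0$.

*Step 1: a step that misses the direction of the minimizer gives extra descent.* We claim that, for $k<N$,
$$\frac{F_k}{F_{k+1}}\ge\frac{A_k+(2-\eta)\xi_k}{A_{k+1}}. \tag{15}$$
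Put
$$u=\frac{x^{k+1}}{r_{k+1}},\qquad q=1-\langle u,e_k\rangle,\qquad \tau=\frac{(F_k-F_{k+1})A_{k+1}}{s_kF_{k+1}}>0.$$
Combining (6) with (14) at $k+1$ yields
$$\eta\tau\langle e_{k+1},u\rangle\ge\frac{\eta(F_k-F_{k+1})}{s_kG_{k+1}}\ge1-(1-\eta)\langle e_k,e_{k+1}\rangle.$$
By the Cauchy–Schwarz inequality, the convex function $P(t)=\|\eta tu+(1-\eta)e_k\|^2$ satisfies $P(\tau)\ge1$. On the other hand,
$$P(0)<1,\qquad P(1+(1-\eta)q)=1-\eta(2-\eta)(1-\eta)^2q^2\le1.$$
Hence $\tau\ge1+(1-\eta)q$.

Also $r_k\ge\langle x^k,u\rangle=r_{k+1}+s_k(1-q)$, so $\xi_k\le s_kq$. Thus $s_k\tau\ge s_k+(1-\eta)\xi_k$. Since $A_{k+1}+s_k=A_k+\xi_k$, this is (15).

*Step 2: a large error forces progress in distance.* We claim that
$$F_k\ge GA_k\quad\Longrightarrow\quad d_k>0\ \text{ and }\ d_k\ge s-\omega\xi_k. \tag{16}$$
For $y\le G_k$ we have $J(y)\ge\gamma_ky$, so $H(G_k)-H(G)\ge\gamma_k(G_k^2-G^2)/2$. Using (4) and $F_k\ge Gr_k-H(G)$, we obtain
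$$r_{k+1}^2\le r_k^2-2\gamma_k(F_k+H(G_k))+\gamma_k^2G_k^2\le(r_k-\gamma_kG)^2.$$
Inequality (4) also gives $r_k\ge J(G_k)\ge\gamma_kG$, so $d_k\ge\gamma_kG$. Therefore
$$d_k+\omega\xi_k=\omega s_k+(1-\omega)d_k\ge\gamma_k\,\frac{L_1GG_k+L_0G}{\ell(G)}=s.$$

*Step 3: summation.* Let $m$ be the first index in $\{0,\dots,N\}$ with $F_m<GA_m$, or $m=N$ if there is none. Put $\Xi=\sum_{k<m}\xi_k$. By (16), $A_k\le A_0$ for $k\le m$, and
$$A_m\le A_0-ms+\omega\Xi.$$
Multiplying (15) over $k<m$ gives
$$\frac{F_0}{A_0}\ge\frac{F_m}{A_m}\prod_{k<m}\Big(1+\frac{(2-\eta)\xi_k}{A_k}\Big)\ge\frac{F_m}{A_m}\Big(1+\frac{(2-\eta)\Xi}{A_0}\Big).$$
By (6) and the choice of $m$,
$$0<F_N\le F_m-(N-m)sG\le\frac{F_m}{A_m}\big(A_m-(N-m)s\big).$$
Combining the last three displays,
$$\frac{F_N}{F_0}\le\frac{A_0-Ns+\omega\Xi}{A_0+(2-\eta)\Xi}\le\max\Big\{1-\frac{Ns}{A_0},\ \frac\omega{2-\eta}\Big\}.$$
Finally, $A_0\le R-\rho$. ∎

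For example, take $\eta=1$ as in [9], and suppose that the gradient norm is still at least $L_0/L_1$ at $x^N$. For $1\le N\le L_1R+1-2\ln2$, the exact worst case is
$$\frac{F_N}{F_0}=1-\frac{N}{2(L_1R+1-2\ln2)}.$$
This is smaller than the bound $(1-1/(4L_1R))^N$ of [9], although that bound needs the gradient condition only up to $x^{N-1}$.

## 7. Conclusion

The one-step problem relaxed in [1] reduces exactly to a problem in the plane of gradients. Under (9) its solution is elementary and one-dimensional. When (9) fails, a planar function exceeds that formula for some initial errors.

Some questions remain. When the hypothesis of Theorem 1(a) fails, we obtain the exact value only as the limit in Theorem 2, without a closed form or a convergence rate. For $\eta=1$ this case occurs at every distance $R>R_-$. We also do not claim that Theorems 3 and 4 are sharp when the second entry of the maximum is the larger one.

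## References

1. V. Krivchenko. Computer-aided analysis of gradient descent under generalized smoothness. arXiv:2611.29211, 2026.
2. Y. Drori, M. Teboulle. Performance of first-order methods for smooth convex minimization: a novel approach. *Math. Program.* 145, 2014.
3. A. Taylor, J. Hendrickx, F. Glineur. Smooth strongly convex interpolation and exact worst-case performance of first-order methods. *Math. Program.* 161, 2017.
4. J. Zhang, T. He, S. Sra, A. Jadbabaie. Why gradient clipping accelerates training: a theoretical justification for adaptivity. ICLR, 2020.
5. Z. Chen, Y. Zhou, Y. Liang, Z. Lu. Generalized-smooth nonconvex optimization is as efficient as smooth nonconvex optimization. ICML, 2023.
6. H. Li, J. Qian, Y. Tian, A. Rakhlin, A. Jadbabaie. Convex and non-convex optimization under generalized smoothness. arXiv:2306.01264.
7. E. Gorbunov, N. Tupitsa, S. Choudhury, A. Aliev, P. Richtárik, S. Horváth, M. Takáč. Methods for convex $(L_0,L_1)$-smooth optimization: clipping, acceleration, and adaptivity. arXiv:2409.14989.
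8. D. Vankov, A. Rodomanov, A. Nedić, L. Sankar, S. Stich. Optimizing $(L_0,L_1)$-smooth functions by gradient methods. arXiv:2410.10800.
9. A. Lobanov, A. Gasnikov, E. Gorbunov, M. Takáč. Linear convergence rate in convex setup is possible! Gradient descent method variants under $(L_0,L_1)$-smoothness. arXiv:2412.17050.
10. A. Tyurin. Toward a unified theory of gradient descent under generalized smoothness. arXiv:2412.11773.
11. M. Rudomanov, I. Fomin, A. Gasnikov, F. Stonyakin. Descending Everest, Part I: oracle complexity of convex optimization under $(L_0,L_1)$-smoothness. arXiv:2610.21461.
12. A. Zoll, B. Grimmer. Inexactly smooth performance estimation and new optimized gradient methods. arXiv:2606.01505.
13. R. T. Rockafellar. *Convex Analysis*. Princeton University Press, 1970.
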